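# A short proof of the mixed Laplace approximation for marginal posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny (2023b) showed that the marginal posterior of a target parameter is close to a Gaussian mixture, with an error of order $\sqrt{p^3/n}$. Here $p$ is the effective dimension of the target, and the nuisance dimension plays no role. We give a short, self-contained proof with a slightly better bound. It rests on one Gaussian integration by parts, applied to three test functions of one variable. As a complement, we prove directly the approximation by a single Gaussian law on elliptic sets, and show that its spectral condition needs a small correction.

*AMS Subject Classification:* Primary 62F15. Secondary 60E15.

*Keywords:* Laplace approximation, Gaussian mixture, effective dimension, Stein's identity.

## 1 Introduction

Consider a posterior $\mathbb P_f$ with density proportional to $e^{f(x,a)}$, where $x$ is the target and $a$ is a nuisance parameter. If $a$ has high dimension, $\mathbb P_f$ may be far from Gaussian. One can still expand $f$ to second order in $x$ for each fixed $a$, which produces a Gaussian mixture. The main result of Spokoiny (2023b), Theorem 2.5, bounds the distance between this mixture and the $x$-marginal of $\mathbb P_f$.

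The work in that theorem lies in an estimate for the *unnormalized* conditional density, because its integral determines the weight of $a$. The original argument follows Spokoiny (2023a) and treats a local integral and a tail integral separately. The first requires an interpolation, a change of Gaussian measure, determinant bounds and moment formulas. For the second, the non-Gaussian density is integrated against a deviation bound for quadratic forms. A further proposition joins the two parts.

Another line of work uses the log-Sobolev inequality; see Dehaene (2019), Kasprzak et al. (2025), Katsevich (2023), and Katsevich and Spokoiny (2025). The last three papers obtain a better power of the dimension. However, they control the whole Hessian near the mode, need a separate tail estimate, and compare normalized measures. Their total variation bounds therefore do not yield the mixture theorem, which assumes smoothness only along rays and involves the normalizing constants.

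### Contribution of this paper

We majorize the Taylor remainder on the whole space by one function $\psi(T)$ of a Gaussian norm $T$. We then apply the inequality
$$
\mathbb E\,(T^2-p)\,h(T)\le \alpha\,\mathbb E\,T h'(T)
$$
to the error itself, $h=e^{\psi}-1$. Since $h'=\psi'h+\psi'$, every term containing the exponential moves to the left-hand side, and only ordinary Gaussian expectations remain on the right. The same inequality with $h(t)=t$ and $h(t)=e^{\lambda t}$ bounds these. The proof needs no interpolation, determinant bound or posterior tail estimate.

Conditioning on $a$, and continuing a local bound along rays by concavity, are ideas of Spokoiny (2023a,b). The displayed inequality is a routine consequence of the identity of Stein (1981). Deriving concentration from such identities is also standard; see Chatterjee (2007) and Nourdin and Viens (2009). The step that appears to be new is its use with $h=e^\psi-1$ to bound the Laplace error.

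We also treat the second result of Spokoiny (2023b), Theorem 2.12, on elliptic sets. This part uses the interpolation form of Stein's method due to Barbour (1990) and Götze (1991). Stein's method was applied to posteriors by Fischer et al. (2022) and, together with a smooth cutoff, by Rosa (2026).

### Organization of the paper

Section 2 gives the conditions and results. The whole proof of the mixture theorem consists of Section 2.3 and Appendix A. Section 2.4 and Appendix B concern elliptic sets and are not needed for it.

## 2 Approximation of the marginal posterior

This section states the conditional estimate and derives the mixture theorem from it. Throughout, $\gamma$ is a standard normal vector, $\mathtt x>0$ is a fixed level, and $\tau=\mathsf c_3n^{-1/2}$, where $n$ is the sample size and $\mathsf c_3$ is a smoothness constant.

### 2.1 Setup and conditions

Let $f$ be defined on $\mathbb R^d\times\mathsf A$, $\mathsf A\subseteq\mathbb R^q$, with maximum at $\upsilon^*=(x^*,a^*)$. Each $f_a=f(\cdot,a)$ is three times differentiable, has a maximizer $x_a$, and satisfies $F_a=-\nabla^2f_a(x_a)>0$. All objects depend measurably on $a$.

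**$(\mathcal C_a)$** For a symmetric matrix $D_a$ with $D_a^2\le F_a$, the function
$$
u\mapsto f_a(x_a+u)+\tfrac12\|F_a^{1/2}u\|^2-\tfrac12\|D_au\|^2
$$
is concave.

The effective dimension, radius and error term are
$$
p_a=\operatorname{tr}(D_a^2F_a^{-1}),\qquad r_a=2\sqrt{p_a}+\sqrt{2\mathtt x},\qquad \diamondsuit_a=\frac\tau2\,(p_a+1)^{3/2}.
$$

**$(\mathcal S_{3|a})$** Whenever $\|D_au\|\le r_a$ and $t\in[0,1]$,
$$
\bigl|\langle\nabla^3f_a(x_a+tu),u^{\otimes3}\rangle\bigr|\le\tau\|D_au\|^3 .
$$

These are the conditions of Spokoiny (2023b), whose local metric is $\mathsf m_a^2=D_a^2/n$. There, smoothness is imposed up to the enlarged radius $\nu^{-1}r_a$, for example with $\nu=2/3$. We need only $r_a$.

### 2.2 A bound for the conditional density

Denote the Taylor remainder by
$$
\Delta_a(u)=f_a(x_a+u)-f_a(x_a)+\tfrac12\|F_a^{1/2}u\|^2 .
$$

**Proposition 2.1.** *Assume $(\mathcal C_a)$, $(\mathcal S_{3|a})$, $\tau r_ap_a\le3/4$ and $\mathtt x\ge1/2$. Then*
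$$
\mathbb E\bigl|\exp\{\Delta_a(F_a^{-1/2}\gamma)\}-1\bigr|\le\diamondsuit_a+e^{-\mathtt x}.
$$

The proof is in Appendix A.

### 2.3 The Gaussian mixture

Put $\phi_a=f_a(x_a)-f(\upsilon^*)$ and $\delta_a=\frac12\log\det(F_a^{-1}F_{a^*})$. The mixing law and the mean error are
$$
\pi(da)=\frac{e^{\phi_a+\delta_a}\,da}{\int_{\mathsf A}e^{\phi_b+\delta_b}\,db},\qquad \diamondsuit_{\mathsf A}=\int_{\mathsf A}\diamondsuit_a\,\pi(da).
$$
As in the original statement, the normalizing integral is understood to be finite and positive.

**Theorem 2.2.** *Assume $(\mathcal C_a)$, $(\mathcal S_{3|a})$ and $\tau r_ap_a\le3/4$ for every $a\in\mathsf A$. Let $\mathtt x\ge1/2$ and $\diamondsuit_{\mathsf A}<\infty$. Then every measurable $g$ with $|g|\le1$ satisfies*
$$
\Bigl|\mathbb E_f\,g(x)-\int_{\mathsf A}\mathbb E\,g(x_a+F_a^{-1/2}\gamma)\,\pi(da)\Bigr|\le2(\diamondsuit_{\mathsf A}+e^{-\mathtt x}). \tag{2.1}
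$$

*Proof.* Let $\mathbb P_0$ be the law under which $a\sim\pi$ and, given $a$, $x\sim\mathcal N(x_a,F_a^{-1})$. The factor $e^{\delta_a}$ cancels the Gaussian determinant, so $\mathbb P_0$ has density proportional to
$$
\exp\bigl\{f_a(x_a)-\tfrac12\|F_a^{1/2}(x-x_a)\|^2\bigr\}.
$$
Hence $d\mathbb P_f/d\mathbb P_0$ is proportional to $W=\exp\{\Delta_a(x-x_a)\}$. Integrating Proposition 2.1 against $\pi$ gives $\mathbb E_0|W-1|\le\diamondsuit_{\mathsf A}+e^{-\mathtt x}$. With $\bar g=\mathbb E_fg$ we have $\mathbb E_0\,W(g-\bar g)=0$. Therefore
$$
|\bar g-\mathbb E_0g|=\bigl|\mathbb E_0(W-1)(g-\bar g)\bigr|\le2\,\mathbb E_0|W-1|. \qquad\square
$$

**Remark 2.1.** Theorem 2.5 of Spokoiny (2023b) assumes $\diamondsuit_{\mathsf A}<1/2-e^{-\mathtt x}$, which forces $\mathtt x>\log2>1/2$. Its bound is the right-hand side of (2.1) divided by $1-\diamondsuit_{\mathsf A}-e^{-\mathtt x}$. Theorem 2.2 thus contains it, constants included.

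### 2.4 Elliptic sets and critical dimension

We now compare the marginal with one Gaussian law. Let $\mathsf A=\mathbb R^q$, let $f$ be three times differentiable, and let $\mathcal F=-\nabla^2f(\upsilon^*)>0$. The conditions now concern the full parameter.

**$(\mathcal C_0)$** For a symmetric $\mathcal D$ with $\mathcal D^2\le\mathcal F$, the function $f(\upsilon^*+u)+\frac12\|\mathcal F^{1/2}u\|^2-\frac12\|\mathcal Du\|^2$ is concave in $u$.

Put $\bar p=\operatorname{tr}(\mathcal D^2\mathcal F^{-1})$ and $\bar r=2\sqrt{\bar p}+\sqrt{2\mathtt x}$.

**$(\mathcal S_3^+)$** For $\|\mathcal Du\|\le3\bar r/2$ and all $w$,
$$
\bigl|\langle\nabla^3f(\upsilon^*+u),u\otimes w^{\otimes2}\rangle\bigr|\le\tau\|\mathcal Du\|\,\|\mathcal Dw\|^2 .
$$

Let $\breve F^{-1}$ be the $xx$-block of $\mathcal F^{-1}$. For a linear map $Q\ne0$ on $\mathbb R^d$, put $\Sigma=Q\breve F^{-1}Q^\top$. Let $1=\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma/\|\Sigma\|$, and let $p_Q=\sum_j\lambda_j$.

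**Theorem 2.3.** *Assume $(\mathcal C_0)$, $(\mathcal S_3^+)$ and, for some $c\in(0,1]$,*
$$
\sum_{j\ge2}\lambda_j^2\ge c\sum_{j\ge2}\lambda_j . \tag{2.2}
$$
*Then, up to a factor depending only on $c$,*
$$
\sup_{t>0}\Bigl|\mathbb P_f\bigl(\|Q(x-x^*)\|\le t\bigr)-\mathbb P\bigl(\|Q\breve F^{-1/2}\gamma\|\le t\bigr)\Bigr|\lesssim\tau\bar r\sqrt{p_Q}+\frac{\tau^2\bar r^4}{\sqrt{p_Q}}+e^{-\mathtt x}.
$$

For bounded $p_Q$ and $\mathsf c_3$, and $\mathtt x\lesssim\bar p$, the first two terms are small as soon as $\bar p^{\,2}\ll n$.

**Remark 2.2.** Theorem 2.12 of Spokoiny (2023b) differs in three respects.

- Its bound has the additional term $\tau r_{a^*}p_{a^*}$.
- It defines the $\lambda_j$ through $F_{a^*}$ rather than $\breve F$. Its separability condition $(1-\rho)F_{a^*}\le\breve F\le F_{a^*}$ makes the two sequences agree up to factors $(1-\rho)^{\pm1}$.
- It assumes (2.2) with both sums starting at $j=1$. That condition alone is not sufficient; see Section B.3. It does imply (2.2), with $c/2$ in place of $c$, when $\sum_j\lambda_j^2\ge2$. The form of Gaussian comparison used there (Corollary E.3, from Götze et al., 2019) requires $\sum_j\lambda_j^2\ge3$.

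## Appendix A. Tools and proofs for the mixture

This appendix proves Proposition 2.1 from two elementary lemmas.

### A.1 An inequality for Gaussian quadratic forms

**Lemma A.1.** *Let $B\ne0$ be positive semidefinite, and put $T=\langle B\gamma,\gamma\rangle^{1/2}$, $p=\operatorname{tr}B$, $\alpha=\|B\|$. Let $h$ be continuous, nondecreasing and piecewise $C^1$ on $[0,\infty)$, with $h'$ growing at most exponentially. Then*
$$
\mathbb E\,(T^2-p)\,h(T)\le\alpha\,\mathbb E\,Th'(T). \tag{A.1}
$$
*Consequently,*
$$
\mathbb E\,T^3\le(p+\alpha)\sqrt p,\qquad \mathbb P(T>t)\le e^{-(t-\sqrt p)^2/(2\alpha)}\quad(t\ge\sqrt p). \tag{A.2}
$$

*Proof.* Apply Gaussian integration by parts, $\mathbb E\langle\gamma,v(\gamma)\rangle=\mathbb E\operatorname{div}v(\gamma)$, to $v(\gamma)=h(T)B\gamma$. Here $\langle\gamma,v\rangle=T^2h(T)$ and
$$
\operatorname{div}v=p\,h(T)+h'(T)\|B\gamma\|^2/T\le p\,h(T)+\alpha Th'(T).
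$$
This proves (A.1). The choice $h(t)=t$ and $\mathbb ET\le\sqrt p$ give the moment bound.

Next take $h(t)=e^{\lambda t}$, $\lambda\ge0$, and put $\mu=\mathbb ETe^{\lambda T}/\mathbb Ee^{\lambda T}$. Jensen's inequality and (A.1) give $\mu^2\le p+\alpha\lambda\mu$, so $\mu\le\sqrt p+\alpha\lambda$. Integration in $\lambda$ yields $\log\mathbb Ee^{\lambda T}\le\lambda\sqrt p+\alpha\lambda^2/2$. The tail bound follows by Markov's inequality. $\square$

### A.2 A global majorant of the remainder

We drop the index $a$. Define $\psi$ on $[0,\infty)$ by
$$
\psi(0)=0,\qquad \psi'(t)=\frac\tau2(t\wedge r)^2+(t-r)_+ .
$$
In particular, $\psi(t)=\tau t^3/6$ for $t\le r$.

**Lemma A.2.** *Assume $(\mathcal C_a)$ and $(\mathcal S_{3|a})$ with any radius $r>0$. Then $\Delta(u)\le\psi(\|Du\|)$ for all $u$, and $|\Delta(u)|\le\psi(\|Du\|)$ for $\|Du\|\le r$.*

*Proof.* The function $\varphi(t)=\Delta(tu)$ vanishes at $0$ together with its first two derivatives. If $Du=0$, then $\varphi'''=0$ on $[0,1]$, so $\Delta(u)=0$. Otherwise normalize $\|Du\|=1$. On $[0,r]$ we have $|\varphi'''|\le\tau$, hence $|\varphi'|\le\psi'$. By concavity, $\varphi'(t)-t$ is nonincreasing, so $\varphi'(t)\le\varphi'(r)+t-r\le\psi'(t)$ for $t>r$. Now integrate in $t$. $\square$

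### A.3 Proof of Proposition 2.1

If $D=0$, then $\Delta=0$. Otherwise, Lemma A.1 applies to $T=\|DF^{-1/2}\gamma\|$ with $B=F^{-1/2}D^2F^{-1/2}$, and $\alpha\le\min(1,p)\le\sqrt p$. Lemma A.2 and $e^\Delta\ge0$ give
$$
\mathbb E\bigl|e^{\Delta(F^{-1/2}\gamma)}-1\bigr|\le\mathbb E\bigl(e^{\psi(T)}-1\bigr)+\mathbb P(T>r). \tag{A.3}
$$

Take $h=e^{\psi\wedge N}-1$, where the truncation at $N>0$ only ensures integrability. Since $h'\le\psi'h+\psi'$, inequality (A.1) gives
$$
\mathbb E\bigl[T^2-\alpha T\psi'(T)-p\bigr]h(T)\le\alpha\,\mathbb E\,T\psi'(T). \tag{A.4}
$$

Put $\theta(t)=\min\{t^2/(4p),1\}$. We use two pointwise bounds:
$$
t^2-\alpha t\psi'(t)\ge\tfrac52\,p\,\theta(t),\qquad (1-\theta(t))\,h(t)\le\tau t^3/6 . \tag{A.5}
$$
For the first, $\alpha\le1$ and $\alpha\tau r\le p\tau r\le3/4$ give $t-\alpha\psi'(t)\ge\frac58(t\wedge r)$, and $r\ge2\sqrt p$. The second is trivial for $t\ge2\sqrt p$. For smaller $t$ we have $\psi(t)=\tau t^3/6\le\tau rt^2/6\le\theta(t)$, so $(1-\theta)h\le(1-\psi)(e^\psi-1)\le\psi$.

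By (A.5), the left-hand side of (A.4) is at least
$$
\tfrac32p\,\mathbb Eh(T)-\tfrac52p\,\mathbb E(1-\theta(T))h(T)\ge\tfrac32p\,\mathbb Eh(T)-\tfrac5{12}p\,\tau\,\mathbb ET^3 .
$$
On the right, $t\psi'(t)\le\tau t^3/2+t(t-r)_+$. Letting $N\to\infty$, we obtain
$$
\mathbb E\bigl(e^{\psi(T)}-1\bigr)\le\Bigl(\frac5{18}+\frac\alpha{3p}\Bigr)\tau\,\mathbb ET^3+\frac{2\alpha}{3p}\,\mathbb E\,T(T-r)_+ . \tag{A.6}
$$

It remains to insert (A.2). The first term of (A.6) is at most
$$
\frac\tau3(p+1)(\sqrt p+1)\le\frac{\sqrt2}3\,\tau(p+1)^{3/2}\le\diamondsuit .
$$
For the rest, put $\beta=e^{-(r-\sqrt p)^2/(2\alpha)}$. Then $\mathbb P(T>r)\le\beta$ and, since $2t-r\le2(t-\sqrt p)$,
$$
\mathbb E\,T(T-r)_+=\int_r^\infty(2t-r)\,\mathbb P(T>t)\,dt\le2\alpha\beta .
$$
Thus (A.3) is at most $\diamondsuit+\frac73\beta$. Finally, $(r-\sqrt p)^2/\alpha\ge(1+\sqrt{2\mathtt x})^2\ge2\mathtt x+3$, so $\frac73\beta\le\frac73e^{-3/2}e^{-\mathtt x}\le e^{-\mathtt x}$. $\square$

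This completes the proof of Theorem 2.2.

## Appendix B. Gaussian comparison on elliptic sets

This appendix proves Theorem 2.3 and explains the form of (2.2). We use two classical facts.

- If $Y$ has density $e^{-U}$ with $\nabla^2U\ge I/2$, then $\operatorname{Var}\varphi(Y)\le2\,\mathbb E\|\nabla\varphi(Y)\|^2$ (Brascamp and Lieb, 1976).
- For real $b$, the variable $(b+\gamma_1)^2$ has the law of $\gamma_1^2+\chi^2_{2N}$. The two summands are independent, and $N$ is Poisson with mean $b^2/2$.

### B.1 A small perturbation of the Gaussian law

**Lemma B.1.** *Let $Y$ have density proportional to $e^{V(z)-\|z\|^2/2}$, where $V\in C^2$, $\|\nabla^2V\|\le\kappa\le1/2$ and $\|\nabla V\|\le L$. Let $S(z)=\sum_j\lambda_jz_j^2$, with $\lambda_j$ as in Theorem 2.3. Then*
$$
\sup_t\bigl|\mathbb P(S(Y)\le t)-\mathbb P(S(\gamma)\le t)\bigr|\lesssim\kappa\sqrt{p_Q}+L^2/\sqrt{p_Q}.
$$

*Proof.* **Densities.** Write $k=p_Q$, and let $m$ count the $\lambda_j\ge c/2$. Then $m\le2k/c$, and (2.2) gives $c(k-1)\le m-1+c(k-1)/2$. So $m\asymp k$, and $m\ge2$ unless $k=1$.

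If $k>1$, the density of $\sum_{j\le m}\lambda_j\gamma_j^2$ is bounded by some $M\lesssim k^{-1/2}$. For $m=2$, the area formula for an ellipse gives the bound $(4\lambda_1\lambda_2)^{-1/2}$. For $m\ge3$, Fourier inversion gives the bound
$$
\int(1+c^2t^2)^{-m/4}dt\le\int(1+mc^2t^2/3)^{-3/4}dt\lesssim m^{-1/2}.
$$

**Shift.** Put $b=\mathbb E\nabla V(Y)$, so that $\|b\|\le L$. By the Poisson representation, $S(b+\gamma)$ has the law of $S(\gamma)+Z$. Here $Z\ge0$ is independent of $\gamma$, $\mathbb EZ\le L^2$ and $\mathbb P(Z\ne0)\le L^2/2$. The distribution functions of $S(b+\gamma)$ and $S(\gamma)$ therefore differ by at most $ML^2$ if $k>1$, and by at most $L^2/2$ if $k=1$. For $k>1$, the same representation shows that $M$ bounds the density of $\sum_{j\le m}\lambda_j(b_j+\gamma_j)^2$.

**Interpolation.** It remains to compare $Y$ with $b+\gamma$. Put $\xi=\nabla V(Y)-b$. Integration by parts gives
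$$
\mathbb E(Y_j-b_j-\xi_j)\varphi(Y)=\mathbb E\,\partial_j\varphi(Y),
$$
and in particular $\mathbb EY=b$. The Brascamp–Lieb inequality gives $\operatorname{Var}Y_j\le2$ and $\mathbb E\xi_j^2\le2\kappa^2$.

Take $\gamma$ independent of $Y$. Given an index set $J$, let $Y^s_j=b_j+s(Y_j-b_j)+\sqrt{1-s^2}\,\gamma_j$ for $j\in J$, and $Y_j^s=Y_j$ otherwise. For smooth $g$ with derivatives of polynomial growth, differentiate $\mathbb Eg(Y^s)$ in $s$ and integrate by parts in $Y_j$ and in $\gamma_j$. The two terms $\pm s\,\mathbb E\,\partial_j^2g(Y^s)$ cancel, which leaves
$$
\mathbb Eg(Y)-\mathbb Eg(Y^0)=\int_0^1\sum_{j\in J}\mathbb E\,\xi_j\,\partial_jg(Y^s)\,ds. \tag{B.1}
$$

Let $g=\varphi(S)$, where $\varphi$ is smooth and decreases from $1$ to $0$ over a bounded interval. First take $J=\{j\le m\}$. The integrand in (B.1) equals
$$
(1-s^2)^{-1/2}\,\mathbb E\,g(Y^s)\sum_{j\le m}\xi_j\gamma_j ,
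$$
so the integral is at most $\frac\pi2\kappa\sqrt{2m}$ in absolute value. If $k=1$, we already have $g(Y^0)=g(b+\gamma)$.

If $k>1$, write $\mathbb Eg(Y^0)=\mathbb EH(\sum_{j>m}\lambda_jY_j^2)$, where
$$
H(t)=\mathbb E\,\varphi\Bigl(t+\sum_{j\le m}\lambda_j(b_j+\gamma_j)^2\Bigr),\qquad|H'|\le M .
$$
Apply (B.1) to this new function of $Y$, with $J=\{j>m\}$. The endpoint is $\mathbb Eg(b+\gamma)$, and the integrand is bounded by
$$
2M\sum_{j>m}\lambda_j\,\mathbb E|\xi_jY_j^s|\lesssim M\kappa\sum_j\lambda_j(1+b_j^2)\le M\kappa(k+L^2).
$$
Add the errors and let $\varphi$ tend to the indicator of $(-\infty,t]$. $\square$

### B.2 Proof of Theorem 2.3

Since $p_Q\ge1$, we may assume that $\mathtt x\ge1/2$ and that $\omega=\tau\bar r$ is below a small absolute constant. We may also assume $\mathcal D\ne0$, as otherwise $f$ is quadratic.

Use the coordinates $z=\mathcal F^{1/2}(\upsilon-\upsilon^*)$, in an orthonormal basis for which $\|Q(x-x^*)\|^2=\|\Sigma\|\,S(z)$. The posterior density is proportional to $e^{\Delta(z)-\|z\|^2/2}$, where $\Delta$ is now the full Taylor remainder. Put $T(z)=\|\mathcal D\mathcal F^{-1/2}z\|\le\|z\|$.

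On $\{T\le3\bar r/2\}$, integrating $(\mathcal S_3^+)$ along rays gives $|\langle\nabla^2\Delta(z),w^{\otimes2}\rangle|\le\tau T(z)T(w)^2$. Polarization and further integration yield
$$
\|\nabla^2\Delta\|\le\tau T,\qquad\|\nabla\Delta\|\le\tau T^2/2,\qquad|\Delta|\le\tau T^3/6 .
$$
Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,5/4]$ and to $0$ on $[3/2,\infty)$. Put $V=\chi(T/\bar r)\Delta$. Since $\|\nabla T\|\le1$ and $\|\nabla^2T\|\le1/T$, Lemma B.1 applies with $\kappa\lesssim\omega$ and $L\lesssim\omega\bar r$. This gives the first two terms of the theorem.

It remains to replace $V$ by $\Delta$. Take $\psi$ from Lemma A.2 with $r=3\bar r/2$, and put $R=5\bar r/4$. Both $V$ and $\Delta$ are at most $\psi(T)$. On $\{T\le R\}$ they coincide and are at least $-\psi(R)$. This set has Gaussian probability at least $1/2$ by Markov's inequality. Hence, with $T=T(\gamma)$, the two normalized laws differ on any event by at most
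$$
2e^{\psi(R)}\,\mathbb E\,e^{\psi(T)}\mathbb 1(T>R). \tag{B.2}
$$

Let $\eta(t)=\psi(t)-(t-\sqrt{\bar p})^2/2$. For $t\ge R$ we have $t-\psi'(t)\ge R(1-3\omega/4)\ge\bar r$, so $\eta'(t)\le-\bar r/2$. By (A.2) and $\bar r\ge1$,
$$
\begin{aligned}
\mathbb E\,e^{\psi(T)}\mathbb 1(T>R)&=e^{\psi(R)}\mathbb P(T>R)+\int_R^\infty\psi'(t)e^{\psi(t)}\mathbb P(T>t)\,dt\\
&\le e^{\eta(R)}\Bigl(1+\int_R^\infty te^{-\bar r(t-R)/2}dt\Bigr)\le8e^{\eta(R)} .
\end{aligned}
$$
Finally, $R-\sqrt{\bar p}\ge\bar r/4+\sqrt{2\mathtt x}$ gives $\psi(R)+\eta(R)\le\omega\bar r^2-\bar r^2/32-\mathtt x$. For $\omega\le1/32$, (B.2) is therefore at most $16e^{-\mathtt x}$. $\square$

### B.3 An example with one dominant eigenvalue

We show that the sums in (2.2) cannot start at $j=1$. Let $x=(x_1,y)\in\mathbb R\times\mathbb R^N$, $a\in\mathbb R^q$, and
$$
f(\upsilon)=-\tfrac12\|\upsilon\|^2-\varepsilon w,\qquad w=G(\|y\|^2+\|a\|^2),\qquad G(s)=(1+s)^{3/2}-1-\tfrac32s .
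$$
The function $w$ is nonnegative and convex, and its Hessian vanishes at $0$. Its third derivative is bounded by an absolute constant. So $\mathcal F=I$, and $(\mathcal C_0)$ and $(\mathcal S_3^+)$ hold with $\mathcal D^2=I/2$ and $\tau=C\varepsilon$.

Take $Q=\operatorname{diag}(1,N^{-1/2},\dots,N^{-1/2})$. Then $p_Q=2$ and $\sum_{j\ge1}\lambda_j^2\ge p_Q/2$ for every $N$. Fix $N$, put $\varepsilon=q^{-3}$ and $\mathtt x=\sqrt q$, and let $q\to\infty$. The bound of Theorem 2.3, even with $\tau r_{a^*}p_{a^*}$ added, is eventually at most $C'\varepsilon\sqrt q$, where $C'$ is absolute.

Consider $K=\{\|Qx\|\le1\}$. Under the standard normal law $\mathbb P$ we have $\mathbb Ew^2=O(q^3)$, so
$$
\mathbb P_f(K)-\mathbb P(K)=-\varepsilon(1+o(1))\operatorname{Cov}(w,\mathbb 1_K)+O(\varepsilon).
$$
The variable $G(\|a\|^2)$ is independent of $K$, and $q^{-1/2}\{w-G(\|a\|^2)\}\to\frac32\|y\|^2$ in $L^1$. With $U=1-\|y\|^2/N\le1$, it follows that
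$$
\lim_{q\to\infty}\frac{\mathbb P_f(K)-\mathbb P(K)}{\varepsilon\sqrt q}=\frac{3N}2\,\mathbb E\,U\mathbb 1(x_1^2\le U)\gtrsim N\,\mathbb E\,U_+^{3/2}\gtrsim N^{1/4}.
$$
The last step is the central limit theorem for $\sqrt N\,U$. Since $N$ is arbitrary, the bound cannot hold with a constant independent of the dimension.
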